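# Tight Lower Bounds for Boosting with Concentrated Privacy via Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Carmosino, and Sorrell gave a boosting algorithm satisfying zero-concentrated differential privacy (zCDP) whose sample complexity grows with the square root of its number of rounds. It requires a weak learner that is stable under re-weighting of its input. We show that, for black-box boosting, this requirement cannot be replaced by ordinary zCDP.

Suppose that a weak learner uses $m$ examples, has advantage $\gamma$, and is $\rho_0$-zCDP. Boosting it to error $\alpha$ with $O(\rho_0)$-zCDP takes $\Theta(m\log(1/\alpha)/\alpha\gamma^2)$ examples, which is the cost of drawing new data in every round. No number of examples improves $\rho_0$ by a constant factor. We also show that, for stable weak learners, the algorithm of Bun et al. is optimal up to a constant factor.

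These bounds allow unbounded computation, exponentially many calls, and arbitrary output hypotheses. They follow from a tracing theorem: a booster can be forced to disclose $\Omega(\log(1/\alpha)/\gamma^2)$ of its weak hypotheses, however it combines them.

## 1 Introduction

### 1.1 Boosting, Sample Reuse, and Concentrated Privacy

A booster reaches error $\alpha$ by repeatedly calling a learner whose error is $1/2-\gamma$. Freund [Fre95] showed that the optimal number of calls is of order
$$T=\ln(1/\alpha)/\gamma^2 .$$
When the data are sensitive, every call spends privacy. One can give each call its own examples, which multiplies the sample size by $T$. Private boosting, introduced by Dwork, Rothblum, and Vadhan [DRV10], instead reuses the examples and appeals to composition.

Bun, Carmosino, and Sorrell [BCS20] gave a simple algorithm of this kind, `LazyBregBoost`. It satisfies zCDP [BS16] and pays only a factor of $\sqrt T$. Their weak learner receives a weighted sample, and its privacy parameter shrinks quadratically as the weights spread out.

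An ordinary private PAC learner makes no such promise. Under pure or approximate privacy, subsampling makes up the difference and allows any target $\varepsilon$ to be reached [BLM20, BGS21]. Subsampling does not amplify zCDP [BDRS18, Ste22]. That fact rules out only one transformation, though. A booster could still discard suspicious hypotheses, average a huge number of them, add noise, or distill the ensemble into an unrelated representation.

Existing lower bounds do not exclude these strategies. Those of [Fre95, KL23] count calls or rounds, and those of [LR22, BHKT24] count examples without privacy. The recent characterizations of private sample complexity [DS27, YDL27] concern approximate privacy at fixed accuracy. We know of no earlier lower bound for boosting under zCDP.

### 1.2 Our Contributions

**Boosting Ordinary zCDP Learners.** Our main result shows that, with only an ordinary zCDP guarantee, the square-root saving disappears.

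**Theorem 1 (Informal, Sample-Based Weak Learners).** Consider a $\rho$-zCDP booster for $\rho_0$-zCDP weak learners on $m$ examples that makes at most $\exp(o(\rho_0m^2))$ calls. Then $\rho\ge(1-o(1))\rho_0$, and the booster needs
$$n=\Omega\!\left(\frac{m\log(1/\alpha)}{\alpha\gamma^2}\cdot\frac{\rho_0}{\rho}\right)$$
examples.

The bound is tight up to a constant factor when $\rho_0\le\rho=O(\rho_0)$. It is tight up to logarithmic factors for $\rho_0\le\rho\le\min\{T\rho_0,1/\ln(1/\alpha)\}$. The sample bound uses privacy at only one Rényi order, of size $O(\log T/\rho_0)$.

**Optimality of `LazyBregBoost`.** Call a weak learner $\Lambda$-*stable* if moving its weighted input by statistical distance $t$ costs at most $\Lambda^2t^2$ in zCDP. The halfspace learner of [BCS20], with noise scale $\sigma$, has $\Lambda=\sqrt2/\sigma$.

**Theorem 2 (Informal, Stable Weak Learners).** A $\rho$-zCDP booster for $\Lambda$-stable weak learners whose calls have total size $\exp(o(\Lambda^2))$ needs
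$$n=\Omega\!\left(\frac{\Lambda\sqrt{\log(1/\alpha)}}{\alpha\gamma\sqrt\rho}\right)$$
examples. For $\rho\le1/\ln(1/\alpha)$, `LazyBregBoost` attains this bound.

**Tracing Weak Hypotheses.** Our weak learner takes its hypotheses from a large random table. The *index* of the chosen row contains a noisy record of the learner's input, which we call a *stamp*. The booster sees only the row, so it can neither read nor filter the stamp. We prove that anyone who knows the table can recover $\Omega(T)$ of the indices from any accurate final classifier.

Freund's bound says that $\Omega(T)$ hypotheses must be requested. Ours says that this many must be disclosed, even when far more are requested.

The table combines Freund's noisy copies of the target with a fingerprinting code [BS98, Tar03], a tool brought to privacy by [BUV14]. Our analysis uses a discrete form of the fingerprinting lemma (see [DSSUV15]) and the truncation argument behind the level-one inequality [Tal96]. Embedding information in a traceable key appears in [NWZ16].

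**Scope.** As in [Fre95, KL23], the lower bounds are for boosters that use the weak learner as an oracle. They do not cover boosters that read its code or choose its coins. The weak learner succeeds on every re-weighting of the target distribution. This includes every distribution on the training set, which is what [BCS20] requires. Like a large-margin learner, it promises no accuracy elsewhere.

## 2 Preliminaries

Throughout, $\alpha\le1/100$, $\gamma\le1/50$, and $k=\lfloor T/2500\rfloor\ge4$. The letters $c$ and $C$ denote small and large positive absolute constants.

### 2.1 Divergences & Privacy

We write $\Delta$ for statistical distance and $D_\omega$ for Rényi divergence of order $\omega$, with $D_1$ the KL divergence. Two datasets are *neighbors* if they differ in one position. An algorithm $A$ is $\rho$-zCDP if $D_\omega(A(S)\|A(S'))\le\rho\omega$ for all neighbors and all $\omega\ge1$.

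We use the following standard facts [BS16].

- Rényi bounds are preserved by post-processing and by mixing both distributions with common weights. They add under adaptive composition.
- $D_\omega(\mathcal N(z,I)\|\mathcal N(z',I))=\omega\|z-z'\|_2^2/2$.
- If all log-likelihood ratios lie in $[-\varepsilon,\varepsilon]$, then $D_\omega\le\omega\varepsilon^2/2$.
- A $\rho$-zCDP algorithm is $j^2\rho$-zCDP with respect to changes in $j$ positions.

For $\omega>1$ and any event $E$, Hölder's inequality gives
$$P(E)\le\big(e^{D_\omega(P\|P')}P'(E)\big)^{1-1/\omega}.\tag{1}$$

### 2.2 Learning

Let $D$ be a distribution on $X\times\{\pm1\}$, where $X$ is finite.

**Definition 3 (Weak Learning).** A *weak learner for $D$* has the following guarantee for every distribution $\nu$ on the support of $D$. With probability at least $1-\beta$, it returns $h:X\to\{\pm1\}$ with error at most $1/2-\gamma$ under $\nu$. We consider two kinds.

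- A *sample-based* learner receives $m$ independent draws from $\nu$.
- A *weighted* learner $W$ receives $\nu$ as a weighted list. It is $\Lambda$-*stable* if $D_\omega(W(\nu)\|W(\nu'))\le\omega\Lambda^2\Delta(\nu,\nu')^2$ for all $\omega\ge 1$ and all distributions $\nu,\nu'$ on $X\times\{\pm1\}$.

On weights bounded by $1/\kappa n$, a $\Lambda$-stable learner is $(\rho,s)$-zCDP in the sense of [BCS20], with $\rho=\Lambda^2(1/\kappa n+s)^2$. This is the form of guarantee proved there for halfspaces.

**Definition 4 (Black-Box Boosting).** A *booster* $B$ receives $n$ examples and calls $W$ adaptively on nonempty lists of its choice. Each call uses fresh randomness and returns a complete truth table. The booster has *budget* $Q$ if the lists always have total length at most $Q$. It may output any $H:X\to\{\pm1\}$.

We say that $B$ is a booster for a family of weak learners if, whenever $W$ in the family is a weak learner for $D$, the output of $B^W$ on $S\sim D^n$ has error at most $\alpha$ with probability at least $2/3$. A privacy guarantee for $B$ must hold for every such $B^W$.

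## 3 Abstract Tracing

### 3.1 The Tracing Game

Let $X=[N]$, $L=\lceil9Q^2/\alpha\rceil$, and $\delta=8\gamma/L$. Define biases
$$\theta_\ell=-4\gamma+\ell\delta,\qquad \ell=0,\dots,L .$$
Give each $x\in X$ an independent uniform *level* $\ell(x)\in\{0,\dots,L\}$. Then draw a table of $M$ rows $h_1,\dots,h_M\in\{\pm1\}^X$. Given the levels, all entries are independent and $\mathbb E\,h_j(x)=\theta_{\ell(x)}$.

A *coalition* is a randomized process that adaptively opens at most $Q$ rows and outputs $H:X\to\{\pm1\}$. It has no other access to the levels or the table.

Let $I(x)=\mathbf 1[H(x)=1]$, and write
$$\langle f\rangle_\ell=\frac{L+1}{N}\sum_{x:\,\ell(x)=\ell}f(x),\qquad g_\ell=\langle I\rangle_\ell,\qquad \mathrm{cor}_\ell(h)=\langle I\cdot(h-\theta_\ell)\rangle_\ell .$$
A row $h$ is *accused* if $\mathrm{cor}_\ell(h)>\alpha/Q$ for some $\ell$. This rule depends on the contents of the row and not on its index.

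### 3.2 Accuracy $\implies$ Many Rows Are Disclosed

**Theorem 5 (Tracing).** There is a number $K\le\mathrm{poly}(Q,1/\alpha,1/\gamma)$ such that, for every coalition, the following hold except with probability $K(M+1)^ke^{-N/K}$.

- **Balance:** $0.9\le\langle1\rangle_\ell\le1.1$ for all $\ell$.
- **Soundness:** Every accused row was opened.
- **Completeness:** If $g_0\le4\alpha$ and $g_L\ge1/2$, then more than $k$ rows are accused.

*Proof.* We apply Hoeffding's inequality four times. Each application concerns at most $N$ independent terms of size $\mathrm{poly}(Q,1/\alpha,1/\gamma)/N$ and an inverse-polynomial deviation. We take union bounds over levels, rows, and sets of at most $k$ rows. This gives the stated failure probability.

*Balance* follows from $\mathbb E\langle1\rangle_\ell=1$.

For *soundness*, condition on the levels and the coalition's view. If $h$ is unopened, then $\mathrm{cor}_\ell(h)$ is a sum of independent terms of mean zero.

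*Growth requires correlation.* Condition only on the coalition's view, and let $O$ be the set of opened rows. The coalition's choices depend only on its coins and on rows already seen. Hence the levels are still independent, with posteriors
$$\pi_x(\ell)\propto\prod_{j\in O}\big(1+\theta_\ell h_j(x)\big).$$
Fix $\ell<L$ and put
$$z_x=\frac{\delta}{1-\theta_\ell^2}\sum_{j\in O}(h_j(x)-\theta_\ell),$$
so that $|z_x|\le2Q\delta\le1$. For $h=\pm1$ we have $h/(1+\theta h)=(h-\theta)/(1-\theta^2)$. Therefore
$$\frac{\pi_x(\ell+1)}{\pi_x(\ell)}=\prod_{j\in O}\Big(1+\delta\,\frac{h_j(x)-\theta_\ell}{1-\theta_\ell^2}\Big)\le e^{z_x}\le1+z_x+4Q^2\delta^2 .$$
It follows that
$$g_{\ell+1}-g_\ell-\langle Iz\rangle_\ell-4Q^2\delta^2\langle1\rangle_\ell$$
has nonpositive conditional mean. It is a sum of independent terms bounded by $3(L+1)/N$, so we may assume it is at most $\alpha\delta/2$. By balance and $4.4Q^2\delta\le\alpha/2$,
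$$g_{\ell+1}-g_\ell\le\delta\Big(\frac1{1-\theta_\ell^2}\sum_{j\in O}\mathrm{cor}_\ell(h_j)+\alpha\Big).\tag{2}$$

*Few rows supply little correlation.* Let $s=\sqrt{2k\ln(1/\alpha)}\ge3\sqrt k$. For a fixed set $J$ of at most $k$ rows, put $Z_J(x)=\sum_{j\in J}(h_j(x)-\theta_{\ell(x)})$. Given the level of $x$, we have $\Pr[Z_J(x)>t]\le e^{-t^2/2k}$. Thus
$$\mathbb E\langle(Z_J-s)_+\rangle_\ell\le\int_s^\infty e^{-t^2/2k}\,dt\le\alpha\sqrt{\pi k/2}\le\alpha s-\alpha .$$
We may therefore assume that $\langle(Z_J-s)_+\rangle_\ell\le\alpha s$ for all such $J$ and all $\ell$. Since $IZ_J\le sI+(Z_J-s)_+$, we obtain
$$\sum_{j\in J}\mathrm{cor}_\ell(h_j)\le s(g_\ell+\alpha).\tag{3}$$

*Completeness.* Suppose that $g_0\le4\alpha$ and at most $k$ rows are accused. Apply (3) to the accused rows. The other opened rows contribute at most $\alpha$ to the sum in (2). Hence
$$g_{\ell+1}-g_\ell\le\delta\big(1.01(s(g_\ell+\alpha)+\alpha)+\alpha\big)\le2s\delta(g_\ell+\alpha).$$
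Our choice of $k$ gives $2s\delta L=16\gamma s<\frac12\ln(1/\alpha)$. Iterating over the levels,
$$g_L\le(g_0+\alpha)e^{16\gamma s}<5\sqrt\alpha\le1/2 .\qquad\blacksquare$$

## 4 Concrete Weak Learners via Stamped Hypotheses

### 4.1 The Stamping Learner

Fix parameters $0<\lambda\le a$, integers $v$ and $R$, and a family of distributions $P_w$ on a finite alphabet $\Sigma$. The family is indexed by the weights $w\in[0,1]$ that a call may give to a point.

Draw levels and a table as in Section 3, with rows indexed by $\Sigma^v\times[R]$. Let $V_+$ be a uniformly random list of $v$ distinct points of level $L$, and let $V_-$ be such a list from level $0$. If a level is too small, choose arbitrary disjoint lists.

Write $V=V_+\cup V_-$, and let $y(x)=\pm1$ on $V_\pm$. The target $D$ spreads mass $4\alpha$ uniformly on $V_+$ and the remaining mass uniformly on $V_-$, with labels $y(x)$.

> **Algorithm 1: `Stamp`.** *Input:* a distribution $\hat\nu$ on labeled examples. In the sample-based case, $\hat\nu$ is the empirical distribution.
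>
> 1. Set $w(x)=\hat\nu(x,y(x))$ for $x\in V$.
> 2. If $w(V_+)+\mathcal N(0,a^{-2})\le1/4$, return the constant $-1$. Otherwise the call is *accepted*.
> 3. Draw the stamp $\sigma_x\sim P_{w(x)}$ independently for $x\in V_+$, and draw $u\in[R]$ uniformly. Let $h$ be a copy of row $(\sigma,u)$.
> 4. Independently for each $x\in V$, redraw $h(x)$ so that $\mathbb E[y(x)h(x)]=\tanh(\tau+\lambda w(x))$, where $\tanh\tau=4\gamma$.
> 5. Return $h$.

Step 4 provides the advantage. The table hides $V$, because an unqueried point of $V$ has the same bias as every other point of its level.

**Lemma 6 (`Stamp` Is a Private Weak Learner).** The following hold for every table and every $V$.

1. **Privacy:** On inputs at statistical distance $t$, the order-$\omega$ divergence of the outputs is at most $9\omega a^2t^2$ plus that of the stamps.
2. **Advantage:** Let $\nu$ and $\hat\nu$ be distributions on the support of $D$. An accepted call on $\hat\nu$ has error above $1/2-\gamma$ under $\nu$ with probability at most
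$$\exp\big(-2\gamma\lambda+\lambda^2\|\hat\nu-\nu\|_2^2/2\big).$$
A rejected call has such error only if $\nu(V_+)>3/8$.

*Proof.* The output is a post-processing of the noisy test, the stamp, and the bits of Step 4, which are independent. The test costs $\omega a^2t^2/2$. The bits have probability proportional to $\exp\sum_x(\tau+\lambda w(x))y(x)h(x)$. Their log-likelihood ratio is at most $2\lambda\|w-w'\|_1\le4\lambda t$ in absolute value, so they cost $8\omega\lambda^2t^2$. This proves the first part.

For the second, let $\psi=\ln\cosh$. We have $\psi'(\tau)=4\gamma$ and $0\le\psi''\le1$, so
$$\begin{aligned}\ln\mathbb E\,e^{-\lambda\sum_x\nu(x)y(x)h(x)}&=\sum_x\big[\psi(\tau+\lambda\hat\nu(x)-\lambda\nu(x))-\psi(\tau+\lambda\hat\nu(x))\big]\\&\le-4\gamma\lambda+\lambda^2\|\hat\nu-\nu\|_2^2/2 .\end{aligned}$$
Markov's inequality bounds the probability that $\sum_x\nu(x)y(x)h(x)<2\gamma$ as claimed. Finally, the constant $-1$ has error $\nu(V_+)$. $\blacksquare$

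### 4.2 Template: Private Booster $\implies$ Private Stamps

**Theorem 7 (Disclosure).** Let $0<\xi\le1/12$ and $12Q\le e^{a^2/128}$. There are $R,v,N\le\mathrm{poly}(Q,n,1/\alpha,1/\gamma,1/\xi,\log|\Sigma|)$ with the following property.

Suppose a booster with budget $Q$ meets the accuracy requirement on every instance $(D,\texttt{Stamp})$ above. Suppose also that, on every instance, its outputs on neighbors have order-$\omega$ divergence at most $\varepsilon$. Then there are random weights $w_1,\dots,w_k$ and random variables $Y,Y'\in\Sigma^k$ such that
$$\mathbb E\sum_{j=1}^kw_j\ge\frac{k}{64\alpha n},\qquad D_\omega(Y\|Y')\le\varepsilon,$$
$$\Delta\big(Y,\ \mathbb E[P_{w_1}\otimes\dots\otimes P_{w_k}]\big)\le\xi,\qquad\Delta\big(Y',P_0^{\otimes k}\big)\le\xi .$$

*Proof.* **The attack.** Draw an instance and a uniform $i\in[n]$. Draw $S\sim D^n$ conditioned on its $i$th example being positive, and call that point $x^*$. Obtain $S'$ by replacing this example with a uniformly random negative example of $D$.

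The attacker knows the instance and $x^*$. Given $H$, it picks a uniformly random list of $k$ distinct accused rows and outputs their stamps at $x^*$. If fewer than $k$ rows are accused, it outputs a draw from $P_0^{\otimes k}$.

Let $Y$ and $Y'$ be its outputs when the booster runs on $S$ and $S'$. Post-processing and mixing give $D_\omega(Y\|Y')\le\varepsilon$.

**An idealized experiment.** In the *fresh* experiment, every accepted call uses a newly generated row, and only these rows can be accused. Stamps then affect neither the booster nor the attacker's choice of calls. We may therefore draw them last.

We now bound five bad events. The first four bounds hold for each of the inputs $S$, $S'$, and an unconditioned sample from $D^n$.

- **Repeated Row.** Two calls draw the same $u$ with probability at most $Q^2/R$. By generating table rows when they are first opened, we couple the real and fresh runs so that they agree outside this event.

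- **Tracing Fails.** Suppose the lists $V_\pm$ were fixed in advance, regardless of the levels. Then the sample, the booster, and the coins of `Stamp` together form a coalition. A union bound over the at most $N^{2v}$ choices of lists shows that the conclusions of Theorem 5 fail in the real run with probability at most $N^{2v}K(M+1)^ke^{-N/K}$. Here $M=R|\Sigma|^v$.

- **Lucky Guess.** This is the event that the booster submits a point of $V$ that is not in its input. Condition on balanced levels and on the input. The unseen parts of $V_+$ and $V_-$ are uniform subsets of the unseen parts of their levels.

  Consider a *blind* run, which is a fresh run that treats these unseen points as lying outside $V$. The blind run is independent of them. An unsubmitted point of $V$ has bias $\pm4\gamma$, which is the bias of its level. So the booster's views in the blind and fresh runs can be coupled to agree until the first lucky guess. Such a guess has probability at most
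$$\frac{Qv}{0.9N/(L+1)-n}.$$

- **Unrepresentative Support.** This is the event that the fraction of $V_+$ or of $V_-$ on which $H=1$ differs by more than $\alpha$ from the corresponding fraction of its level. If $v\ge4n/\alpha$, removing the input points changes each fraction by at most $\alpha/4$. Hoeffding's inequality for sampling without replacement then bounds the probability of this event in the blind run by $4e^{-\alpha^2(v-n)/2}$.

- **Duplicate Victim.** The point $x^*$ occurs in $S'$ with probability at most $n/v$.

Choose $R$, then $v$, then $N$, so that each bound is at most $\xi/5$. Polynomial values suffice.

**The two distributions.** In the fresh run on $S$, let $w_j$ be the weight of $(x^*,+1)$ in the $j$th picked call. Set all $w_j=0$ if there are too few accusations. Given everything except the stamps, the attacker's output has law $\bigotimes_jP_{w_j}$. It agrees with the real output unless a row repeats or tracing fails. This proves the claim about $Y$.

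In the run on $S'$, outside the bad events, no call contains $x^*$. This proves the claim about $Y'$.

**The weights are large.** Run the fresh experiment on an unconditioned sample. A call with $w(V_+)<1/8$ is accepted with probability at most $e^{-a^2/128}$. So, with probability at least $2/3-1/12-\xi\ge1/2$, no such call is accepted, none of the first four bad events occurs, and $H$ has error at most $\alpha$.

In that case $H=1$ on at least $3/4$ of $V_+$ and on at most a $2\alpha$ fraction of $V_-$. Hence $g_L\ge0.9(3/4-\alpha)\ge1/2$ and $g_0\le1.1\cdot3\alpha\le4\alpha$. By completeness, $k$ calls are picked. Each puts weight at least $1/8$ on positive examples of the input.

The expected total weight of the positive input examples in the picked calls is therefore at least $k/16$. Each of the $n$ positions is positive with probability $4\alpha$. Choosing a position uniformly and conditioning on its being positive gives $\mathbb E\sum_jw_j\ge k/(64\alpha n)$. $\blacksquare$

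## 5 Application: The Sample Complexity of Private Boosting

It remains to choose the stamp distributions.

### 5.1 Sample-Based Weak Learners: Rare Stamps

**Theorem 8 (Formal Version of Theorem 1).** Let $\rho_0,\eta\in(0,1]$, and suppose that
$$m\ge C\Big(\frac{\ln^2(4/\beta)}{\gamma^2}+\frac1{\eta\rho_0}\Big),\qquad Q\le e^{c\eta\rho_0m^2},\qquad\omega\ge\frac{C\ln(T+\alpha n/m)}{\eta\rho_0}.$$
There is a domain $X$, with $\log|X|\le\mathrm{poly}(m,\omega,1/\alpha,1/\gamma,\log n)$, on which the following holds. Let $B$ be an $n$-example booster with budget $Q$ for $\rho_0$-zCDP weak learners on $m$ examples. If its outputs on neighbors satisfy $D_\omega\le\rho\omega$, then
$$\rho\ \ge\ (1-\eta)\,\rho_0\left\lceil\frac{mk}{128\alpha n}\right\rceil .$$

The ceiling is at least one for every $n$, so this gives both claims of Theorem 1.

*Proof.* Set
$$a=m\sqrt{\eta\rho_0}/6,\qquad\lambda=\sqrt m\le a,\qquad\rho_1=(1-\eta/2)\rho_0,\qquad q=\sqrt{2\rho_1}.$$
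For a standard Gaussian $Z$, let $p_0=\Pr[Z>\omega q]$ and $p_1=\Pr[Z+q>\omega q]$. Take $\Sigma=\{0,1\}^m$ and
$$P_{j/m}=\mathrm{Ber}(p_1)^{\otimes j}\otimes\mathrm{Ber}(p_0)^{\otimes(m-j)} .$$
Each copy of an example thus raises the probability of one rare bit.

**The weak learner is private.** Replacing an example changes at most one bit from $p_1$ to $p_0$, and at most one from $p_0$ to $p_1$. At any order $\omega'$, post-processing of Gaussians gives $D_{\omega'}(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0))\le\rho_1\omega'$. In the other direction,
$$D_{\omega'}(\mathrm{Ber}(p_0)\|\mathrm{Ber}(p_1))\le\ln\frac1{1-p_1}\le2p_1\le e^{-\rho_1(\omega-1)^2}\le\frac{\eta\rho_0}4 .$$
Lemma 6 adds $9a^2/m^2=\eta\rho_0/4$ to the zCDP parameter. So `Stamp` is $\rho_0$-zCDP.

**The weak learner is accurate.** We have $\mathbb E\|\hat\nu-\nu\|_2\le m^{-1/2}$. By McDiarmid's inequality, $\|\hat\nu-\nu\|_2^2\le2\gamma/\sqrt m$ except with probability $e^{-\gamma\sqrt m}$. When this holds, Lemma 6 bounds the failure probability of an accepted call by $e^{-\gamma\sqrt m}$.

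If $\nu(V_+)>3/8$, rejection requires either the sample or the noise to deviate by $1/16$. This has probability at most $e^{-m/128}+e^{-a^2/512}$. The total failure probability is at most $4e^{-\gamma\sqrt m}\le\beta$.

Theorem 7 therefore applies, with $\varepsilon=\rho\omega$. Put $\bar r=mk/(64\alpha n)$ and take $\xi=\frac1{12}\min\{1,\bar r\}(p_0/4k)^{km}$.

**Some usage pattern is likely.** Call the integer vector $(mw_1,\dots,mw_k)$ the *pattern*, and let $U$ be its sum. Since $\mathbb EU\ge\bar r$, we have $\mathbb E[U\,\mathbf 1(U\ge\bar r/2)]\ge\bar r/2$.

There are at most $k^r$ patterns of sum $r$, and $\sum_{r\ge1}r4^{-r}=4/9<1/2$. Hence some pattern, with sum $r$ satisfying $\lceil\bar r/2\rceil\le r\le km$, has probability at least $\bar r(4k)^{-r}$.

**Testing for the pattern.** Let $E$ be the event that the $r$ bits raised by this pattern all equal one. Our choice of $\xi$ gives
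$$\Pr[Y\in E]\ge\tfrac12\bar r(4k)^{-r}p_1^r,\qquad\Pr[Y'\in E]\le2p_0^r .$$
Substituting into (1),
$$\rho(\omega-1)\ge r\ln\frac{p_1}{p_0^{1-1/\omega}}-r\ln(4k)-\ln\frac4{\bar r}.\tag{4}$$

On $(\omega q,\infty)$, the density of $Z+q$ is at least $e^{\rho_1(2\omega-1)}$ times that of $Z$. So $\ln(p_1/p_0)\ge\rho_1(2\omega-1)$. Also $p_0\ge e^{-(\omega q+1)^2/2}/\sqrt{2\pi}$, which gives $\omega^{-1}\ln p_0\ge-\rho_1\omega-3$. The first logarithm in (4) is thus at least $\rho_1(\omega-1)-3$, and
$$\rho\ge r\Big(\rho_1-\frac{3+\ln(4k)+\max\{0,\ln(4/\bar r)\}}{\omega-1}\Big)\ge r(1-\eta)\rho_0 .$$
The last step uses the lower bound on $\omega$. $\blacksquare$

The limit on the budget has the right form. By group privacy and (1), a call on a fixed dummy sample returns a useful hypothesis with probability $\Omega(e^{-2\rho_0m^2})$. With $e^{O(\rho_0m^2)}$ calls per round, a booster can build a pool of hypotheses without using its data and then select from the pool privately.

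### 5.2 Stable Weak Learners: Gaussian Stamps

**Theorem 9 (Lower Bound in Theorem 2).** Let $\Lambda\ge C\ln(2/\beta)/\gamma$ and $Q\le e^{c\Lambda^2}$. There is a domain $X$, with $\log|X|\le\mathrm{poly}(\Lambda,1/\alpha,1/\gamma,\log n)$, on which every $\rho$-zCDP, $n$-example booster with budget $Q$ for $\Lambda$-stable weak learners satisfies
$$n\ge\frac{c\,\Lambda\sqrt{\ln(1/\alpha)}}{\alpha\gamma\sqrt\rho}.$$

*Proof.* Set $a=\lambda=\Lambda/4$ and $b=\lceil a\rceil+1$. To sample from $P_w$, clip $aw+Z$ to $[-b,b]$ and round it randomly and without bias to an adjacent integer.

On inputs at distance $t$, the stamps have divergence at most $\omega a^2\|w-w'\|_2^2/2\le2\omega a^2t^2$. Since $11a^2\le\Lambda^2$, Lemma 6 shows that `Stamp` is $\Lambda$-stable. Its failure probability is at most $e^{-2\gamma\lambda}+e^{-a^2/128}\le\beta$. So Theorem 7 applies with $\omega=1$ and $\varepsilon=\rho$.

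The mean of $P_w$ is zero at $w=0$, and its derivative in $w$ is $a\Pr[|aw+Z|<b]\ge a/2$. Hence the mean is at least $aw/2$. The moment generating function of $P_0$ is at most $e^{t^2/2}e^{t^2/8}\le e^{t^2}$. The first factor comes from the clipped Gaussian and the second from rounding.

Take $t=a/(256\alpha n)$. The variational formula for KL divergence gives
$$\begin{aligned}\rho&\ge t\,\mathbb E\sum_jY_j-\ln\mathbb E\,e^{t\sum_jY'_j}\\&\ge\frac{tak}{128\alpha n}-t^2k-\xi\big(2tbk+e^{tbk}\big)\\&=t^2k-\xi\big(2tbk+e^{tbk}\big).\end{aligned}$$
Choose $\xi$ so that the last term is at most $t^2k/2$. A polynomial value of $\log(1/\xi)$ suffices. Then $\rho\ge t^2k/2=\Omega(\Lambda^2T/\alpha^2n^2)$, as required. $\blacksquare$

## A Matching Upper Bounds

The upper bounds use standard methods. Throughout this appendix, the weak learner has failure probability $\beta\le c\alpha/T$.

### A.1 Privacy $\implies$ Generalization

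**Lemma 10.** Let $\rho\le1/\ln(1/\alpha)$. A $\rho$-zCDP learner with expected training error at most $\alpha/500$ has test error at most $\alpha$ with probability at least $2/3$.

*Proof.* Consider the event that the output misclassifies a uniformly chosen input example. Its probability is the expected training error. If that example is replaced by an independent draw before training, its probability becomes the expected test error. Inequality (1), with $\omega=1+\ln(1/\alpha)$, bounds the latter by $e^2\alpha/\sqrt{500}\le\alpha/3$. Markov's inequality finishes the proof. $\blacksquare$

### A.2 Stable Weak Learners

We use the round bound and the slickness lemma of [BCS20]. With density $\kappa$, `LazyBregBoost` reaches training error $\kappa$ after $O(\log(1/\kappa)/\gamma^2)$ successful calls. Its weights are at most $1/\kappa n$. Given the previous hypotheses, its weight vectors on neighboring samples are at statistical distance $O(1/\kappa n)$.

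Take $\kappa=\alpha/1000$. Each call to a $\Lambda$-stable learner costs $O(\Lambda^2/\alpha^2n^2)$ in zCDP. Thus $n=O(\Lambda\sqrt T/\alpha\sqrt\rho)$ suffices for $\rho$-zCDP. The expected training error is at most $\kappa+O(\beta T)\le\alpha/500$, and Lemma 10 completes the proof of Theorem 2.

### A.3 Sample-Based Weak Learners

**Proposition 11.** Let $m\ge\ln(T/\alpha)+1/\rho_0$. The following boosters exist for $\rho_0$-zCDP weak learners on $m$ examples, and each makes $O(T)$ calls.

1. A $\rho_0$-zCDP booster with $n=O(mT/\alpha)$.
2. For $\rho_0\le\rho\le\min\{T\rho_0,1/\ln(1/\alpha)\}$, a $\rho$-zCDP booster with $n=O\big(\frac{mT\rho_0}{\alpha\rho}\ln^2\frac{mT}\alpha\big)$.

*Proof.* We use boosting by filtering [Fre95], with capped exponential weights [DW00, BHK09]. Set $\kappa=\alpha/6000$ and $b=\lceil Cm/\kappa\rceil$. Start with $F=0$ and $z=z_0=\lceil\ln(1/\kappa)\rceil$. The current weight of an example is $w(x,y)=\min\{1,e^{-yF(x)-z}\}$.

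Each round has two new batches of $b$ examples. On the first batch, compute the mean weight and add $\mathcal N(0,1/(2\rho_0b^2))$.

- If the result is below $2\kappa$, decrease $z$ by one. If $z$ was already zero, output $\mathrm{sign}(F)$.
- Otherwise, keep each example of the second batch with probability equal to its weight. Take the first $m$ kept examples, pad with a fixed example if necessary, and shuffle. Call the weak learner to obtain $h$, and add $\gamma h$ to $F$.

Stop after $O(T)$ rounds in any case.

**Privacy.** Changing an example in a second batch changes the submitted multiset by at most one replacement. The shuffles can be coupled so that the submitted lists are neighbors. Every batch is therefore used by a single $\rho_0$-zCDP step, and the batches are disjoint.

**Accuracy.** Let $d=\mathbb E_D[w]$. By Chernoff and Gaussian tail bounds, the following hold in all rounds except with probability $\alpha/2000$. The first branch is taken only when $d\le3\kappa$. The second is taken only when $d\ge\kappa$. In the second branch, at least $m$ examples are kept and the weak learner succeeds.

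Let $\phi(t)=e^{-t}$ for $t\ge0$ and $\phi(t)=1-t$ for $t<0$. Consider the potential $\mathbb E_D\,\phi(yF(x)+z)$, which is nonnegative and starts at most $\kappa$. The weight is $-\phi'$. It bounds $\phi''$, and it changes by a factor of at most $e^{|t|}$ under a shift by $t$.

Hence decreasing $z$ raises the potential by at most $ed\le9\kappa$. A call lowers it by at least $2\gamma^2d-\gamma^2d\ge\gamma^2\kappa$. So the algorithm halts after at most $(1+9z_0)/\gamma^2=O(T)$ calls. At that point $z=0$, and the error is at most $d\le\alpha/2000$. This proves the first part.

**Reusing examples.** Let $n'=O(mT/\alpha)$ be the sample size above, and put $\ell=\ln(mT/\alpha)$. Given $n$ examples with $b\le n\le n'$, run the same algorithm on $n'$ uniform draws from them. Abort if some index is drawn more than $C\ell$ times in one batch, or more than $C(n'/n+\ell)$ times in total. This event does not depend on the data, and it has probability at most $\alpha/1000$.

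By group privacy and composition, the algorithm is $C^2\rho_0\ell(n'/n+\ell)$-zCDP. Its expected training error is at most $\alpha/500$.

If $\rho\ge2C^2\rho_0\ell^2$, take $n=\max\{b,\lceil2C^2\ell n'\rho_0/\rho\rceil\}$ and apply Lemma 10. Here $b=O(mT\rho_0/\alpha\rho)$ because $\rho\le T\rho_0$. For smaller $\rho$, the first part already meets the claimed bound. $\blacksquare$
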